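\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem Statement}
\newcommand{\fin}{\hfill$\triangledown$}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE\bf Integral controllers that tolerate competition for ribosomes\\ and the limits of sRNA feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genes that share ribosomes disturb one another, and a proposed remedy is to give each gene its own integral controller. We ask which controllers are globally stable when any number of them are combined, at arbitrary gains, in the standard deterministic model of ribosome competition. We consider smooth controllers of any dimension that consist of an integrator and stable actuator dynamics and have positive damping at high gain. We show that the static map from the integrator to the mRNA level must be exponential. For every other controller in this class, including the antithetic and small RNA (sRNA) controllers, some feasible two-gene network has both a stable equilibrium and a stable limit cycle. For controllers with a single state, the condition is also sufficient. In particular, autocatalytic feedback decouples genes exactly whenever their total demand is below the ribosome capacity, for constant references and, with suitably ordered gains, for acyclic circuits. For sRNA feedback with constant references below capacity, the worst-case decoupling error is $O(\varepsilon+\nu)$, where $1/\varepsilon$ is the smallest gain and $\nu$ is the ratio of RNA lifetime to protein lifetime. The second term cannot be removed: for three identical genes and suitable, arbitrarily light, loads, the error remains of order $\nu$ as $\varepsilon\to0$.
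\end{abstract}

\section{Introduction}

A genetic circuit is a network of genes connected by prescribed regulatory interactions. Its genes also interact unintentionally, because their mRNAs compete for one pool of ribosomes \cite{Qian2017}. Decentralized feedback aims to remove this coupling by making each gene reject changes in ribosome availability \cite{Qian2016}. An sRNA controller has been built for this purpose \cite{Huang2018}. It is a leaky form of the antithetic integral controller \cite{Briat2016,Aoki2019}. Each controller, however, rejects its own disturbance by creating a disturbance for the others. Modular design therefore depends on whether robust subsystems make a robust network.

Qian and Del Vecchio \cite{QDV} formalized this requirement as network disturbance decoupling (NDD) and gave sufficient conditions for it using monotone systems theory. For sRNA feedback, they require a small-gain inequality on the references, and an RNA lifetime below a threshold that depends on the gains. For three identical genes with constant references, they judge the second requirement unnecessary, because the equilibrium is locally stable for every RNA lifetime.

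The global results on biomolecular integral control that are closest to our problem concern a single loop. Antithetic feedback globally stabilizes first-order linear plants \cite{Jongeneel}. For plants of higher order, boundedness results are available \cite{Wafi}, and the equilibrium can lose stability \cite{Olsman}. The autocatalytic, or exponential, integrator is also well known \cite{Drengstig,Briat2019}, and Shoval, Alon and Sontag \cite{Shoval} prove global stability for a planar class of nonlinear integral feedback loops that includes it. For networks with shared resources, there are methods for steady-state design \cite{Narter}, and global results for anti-windup PI controllers whose proportional action dominates \cite{Agner}. These works do not determine which integrators can share a resource.

Here we answer that question for the ribosome model of \cite{QDV}. We call a controller \emph{composable} if every feasible network of genes that use it, with constant references and arbitrary gains, has a globally asymptotically stable equilibrium. Our results are as follows.
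\begin{enumerate}
\item In a class of integral controllers of arbitrary dimension (Assumptions \ref{A:int} and \ref{A:damp}), composability requires an exponential actuator map. Any other map produces a stable limit cycle in some network of two nearly identical genes. For single-state controllers, an exponential map is also sufficient (Theorem \ref{T:class}).
\item Autocatalytic feedback gives zero decoupling error, at finite gains, for every total load below the ribosome capacity. This extends to acyclic circuits when upstream gains are sufficiently large (Theorem \ref{T:auto}).
\item sRNA feedback gives approximate decoupling for the same circuits and loads, with an error bound that is additive in a gain term and the RNA lifetime (Theorem \ref{T:upper}). The lifetime term is sharp for three identical genes at suitable loads (Theorem \ref{T:floor}). Thus timescale separation cannot be dropped in the example of \cite{QDV}.
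\end{enumerate}

The positive results for the exponential map use the Bregman divergence of the log-sum-exp function, a Lyapunov function familiar from learning in games \cite{GaoPavel}. Converse results in that field proceed through linear instability \cite{Abdelraouf}, whereas our limit cycles surround a stable equilibrium. We construct them from a $1{:}2$ resonance in which both modes gain energy, as in the explosive interactions of wave theory \cite{Craik}.

Section \ref{S:ex} introduces the model, and Section \ref{S:prob} states the problem. Section \ref{S:int} classifies the controllers, and Section \ref{S:srna} treats sRNA feedback. Section \ref{S:rev} returns to the example. The longer calculations are in the Appendix.

\section{Motivating example}\label{S:ex}

Let $m_i$ and $p_i$ be the mRNA and protein concentrations of gene $i\in\{1,\dots,N\}$. The model of \cite{QDV} is
\begin{equation}\label{E:plant}
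\dot p_i=\alpha_i\sigma_i-\delta p_i,\qquad
\sigma_i=\frac{d_i}{1+d_i+w_i},\qquad
d_i=\frac{m_i}{\kappa_i},\qquad
w_i=\sum_{j\ne i}d_j,
\end{equation}
with positive parameters. Here $\sigma_i$ is the share of the ribosomes that gene $i$ receives. Given set-points $p_i^*>0$, we put
\[
x_i=\delta p_i/\alpha_i,\qquad \theta_i=\delta p_i^*/\alpha_i,\qquad \Theta=\textstyle\sum_i\theta_i ,
\]
and call $\theta_i$ the \emph{load} of gene $i$. Since $\sum_i\sigma_i<1$, every solution has $\limsup_t\sum_i x_i\le1$. No controller can reach the set-points if $\Theta>1$, and we call the network \emph{feasible} if $\Theta<1$.

The sRNA controller, with reference $r_i$ and sRNA concentration $s_i$, is
\begin{equation}\label{E:srna}
\nu\dot m_i=\frac{r_i-\lambda_im_is_i}{\varepsilon_i}-\delta m_i,\qquad
\nu\dot s_i=\frac{\beta_ip_i-\lambda_im_is_i}{\varepsilon_i}-\delta s_i .
\end{equation}
Its gain is $1/\varepsilon_i$, its set-point is $r_i/\beta_i$, and $\nu$ is the ratio of RNA lifetime to protein lifetime. An alternative is the autocatalytic controller, with dilution rate $\delta_m\ge0$:
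\begin{equation}\label{E:auto}
\dot m_i=m_i\Big(\frac{r_i-\beta_ip_i}{\varepsilon_i}-\delta_m\Big),\qquad m_i>0 .
\end{equation}

Both controllers integrate the error $r_i-\beta_ip_i$. The first stores the integral in $m_i-s_i$, and the second stores it in $\log m_i$. Linearization does not detect the importance of this choice. Indeed, suppose that $m_i$ is any smooth function of the integrated error with positive derivative. With constant references, the network linearized at its set-points has the form
\[
\ddot\zeta+\delta\dot\zeta+K(\operatorname{diag}\theta-\theta\theta^\top)\zeta=0,
\]
where $K$ is positive and diagonal. If $\Theta<1$, both matrix factors are positive definite, so this equation is stable at all gains. We will see that the global behavior does depend on the choice.

\section{Problem formulation}\label{S:prob}

\noindent\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm and $y^+=\max(y,0)$. GAS means globally asymptotically stable. The letter $C$ denotes positive constants that may change from line to line. Auxiliary symbols introduced in a proof are local to that proof. \fin

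\smallskip
The \emph{perturbed network} consists of \eqref{E:plant} and one controller for each gene. The \emph{nominal network} is the same system with $w_i\equiv0$.

\begin{definition}\normalfont
(Decoupling error). Let $p(t)$ and $p^0(t)$ be the outputs of the perturbed and nominal networks from the same initial state. We set
\[
\mathcal E=\sup\ \limsup_{t\to\infty}|p(t)-p^0(t)|,
\]
where the supremum is over all initial states with nonnegative concentrations, and with $m_i>0$ in the case of \eqref{E:auto}. \fin
\end{definition}
\noindent The $\mu$-NDD property of \cite{QDV} is the inequality $\mathcal E\le\mu$.

For the classification, the reference is constant and every gene carries a copy of the controller
\begin{equation}\label{E:ctrl}
\dot z_i=\frac{g(p_i)}{\varepsilon_i}-\delta_0z_i,\qquad
\dot\xi_i=\frac{F(\xi_i,z_i,p_i)}{\varepsilon_i}-\delta_0\xi_i,\qquad
m_i=H(\xi_i,z_i).
\end{equation}
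Here $z_i\in\mathbb R$ is the integrator, $\delta_0\ge0$ is a leak rate, and $\xi_i$ has any finite dimension. The controller is \emph{single-state} if $\xi_i$ is absent.

\begin{assumption}\label{A:int}\normalfont
(Integral action). The maps $g,F,H$ are smooth, $g'<0$, and $g(p^*)=0$ for some $p^*>0$. There is a smooth curve $\Xi(z)$, $z\in\mathbb R$, on which $F(\Xi(z),z,p^*)=0$ and $\partial F/\partial\xi$ is Hurwitz. The \emph{actuator map} $\phi(z)=H(\Xi(z),z)$ satisfies $\phi>0$ and $\phi'>0$. \fin
\end{assumption}

Let $\mathcal C(\Lambda)$ be the transfer function from $p$ to $m$ of \eqref{E:ctrl}, with $\varepsilon_i=1$ and $\delta_0=0$, linearized at $(z,\Xi(z),p^*)$. Its expansion at $\Lambda=0$ defines a number $\ell(z)$:
\[
-\frac{\delta p^*}{\phi(z)}\,\mathcal C(\Lambda)=\frac{\Gamma(z)}{\Lambda}-\ell(z)+O(\Lambda),\qquad
\Gamma(z)=-\delta p^*g'(p^*)\frac{\phi'(z)}{\phi(z)}>0 .
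\]

\begin{assumption}\label{A:damp}\normalfont
(Damping at high gain). For all $z$, $\ell(z)<\delta+\delta_0$. \fin
\end{assumption}

To interpret this condition, consider an isolated gene with load $\theta$ that operates at $z$, and put $\varkappa=1-\theta$. The controller has transfer function $\mathcal C(\varepsilon(\Lambda+\delta_0))$, and the leak moves the equilibrium by $O(\varepsilon)$. For $|\Lambda|$ of order $\varepsilon^{-1/2}$, the characteristic equation is therefore
$\Lambda^2+(\delta+\delta_0-\varkappa\ell)\Lambda+\varkappa\Gamma/\varepsilon=O(1)$. Its roots are
\begin{equation}\label{E:roots}
\Lambda=\pm\ii\sqrt{\varkappa\Gamma/\varepsilon}-\tfrac12(\delta+\delta_0-\varkappa\ell)+O(\sqrt\varepsilon).
\end{equation}
Assumption \ref{A:damp} says that their limiting damping is positive, uniformly in the load.

\begin{example}\label{X:class}\normalfont
Single-state controllers have $\ell=0$. They include the exponential and logistic integrators of \cite{Briat2019}. For \eqref{E:auto}, take $z=\log m$, $\phi(z)=e^z$ and $\delta_0=0$. Dilution only replaces $r_i$ by $r_i-\varepsilon_i\delta_m$.

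For \eqref{E:srna}, take $z=m-s$, $\xi=m$, $g=r-\beta p$, $F=r-\lambda\xi(\xi-z)$ and $\delta_0=\delta/\nu$, with $\nu\varepsilon_i$ in the role of $\varepsilon_i$. Setting $\delta_0=0$ instead gives the ideal antithetic controller. In both cases,
\[
\phi(z)=\tfrac12\big(z+\sqrt{z^2+4r/\lambda}\,\big),\qquad
\ell=\frac{\delta\,ms}{(m+s)^2}\le\frac\delta4 ,
\]
where $m=\phi(z)$ and $s=m-z$. Both assumptions hold. \fin
\end{example}

\begin{definition}\normalfont
(Composability). Controller \eqref{E:ctrl} is \emph{composable} if the perturbed network has a GAS equilibrium for every $N$ and all $\alpha_i,\kappa_i,\varepsilon_i>0$ such that $\Theta<1$. \fin
\end{definition}

For controllers \eqref{E:srna} and \eqref{E:auto}, we also allow prescribed interactions $r=G(p)$.

\begin{assumption}\label{A:G}\normalfont
(Feasible acyclic circuit). The map $G$ is nonnegative, bounded and Lipschitz. The genes are partitioned into ordered layers, and $G_i$ depends only on proteins in layers earlier than that of $i$. The unique solution $p^*$ of $\beta_ip_i=G_i(p)$ is positive, and its total load satisfies $\Theta<1$. \fin
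\end{assumption}
\noindent We write $j\prec i$ if $j$ lies in an earlier layer than $i$. Constant references correspond to a single layer.

\begin{problem*}\normalfont
Determine which actuator maps allow a controller to be composable. For the autocatalytic and sRNA controllers, determine how small $\mathcal E$ can be made in a feasible circuit. \fin
\end{problem*}

\section{Network disturbance decoupling with integral controllers}\label{S:int}

We first describe the structure that makes the exponential map special. We then reduce two-gene networks with any other map to amplitude equations, and use these two facts to prove the classification.

\subsection{Technical background: Competition as a gradient}

Put $\psi_i=\log d_i$. Then $\sigma=\nabla\Psi(\psi)$, where $\Psi=\log(1+\sum_je^{\psi_j})$ in the perturbed network and $\Psi=\sum_j\log(1+e^{\psi_j})$ in the nominal network. The following properties are standard; see \cite{GaoPavel} for related statements.

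\begin{lemma}\label{L:D}\normalfont
Let $\bar x_i>0$ and $\sum_i\bar x_i<1$. For either network, there is a unique $\bar\psi$ with $\nabla\Psi(\bar\psi)=\bar x$. The function $D(\zeta)=\Psi(\bar\psi+\zeta)-\Psi(\bar\psi)-\bar x^\top\zeta$ satisfies
\[
\nabla D=\sigma-\bar x,\qquad \zeta^\top\nabla D\ge D\ge0,\qquad
|\nabla D|^2\le\min(2D,N),\qquad |\zeta|^2\le CD(1+D),
\]
where $C$ is locally uniform in $\bar x$. \fin
\end{lemma}

\begin{proof}
Take $e^{\bar\psi_i}=\bar x_i/(1-\sum_j\bar x_j)$ or $\bar x_i/(1-\bar x_i)$, respectively. The Hessian of $\Psi$ is $\operatorname{diag}\sigma-\sigma\sigma^\top$ or $\operatorname{diag}(\sigma_i-\sigma_i^2)$. It is positive definite and at most the identity. This gives uniqueness, the convexity inequalities, and $0\le D(\zeta-\nabla D)\le D-|\nabla D|^2/2$. Also, $|\sigma_i-\bar x_i|\le1$. Finally, $D\ge|\zeta|^2/C$ on the unit ball, and convexity gives $D\ge|\zeta|/C$ outside it.
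\end{proof}

\subsection{Two genes near resonance}

At high gain, two identical genes have an in-phase and an anti-phase mode of oscillation. When $\Theta=3/4$, their frequencies are in the ratio $1{:}2$. Small differences between the genes couple the two modes. If $\phi$ is not exponential, the two coupling coefficients can be assigned independently.

\begin{lemma}\label{L:NF}\normalfont
Let Assumptions \ref{A:int} and \ref{A:damp} hold, and suppose that $\phi$ is not of the form $\phi_0e^{bz}$. There are constants $\gamma_1,\gamma_2>0$ and $(c_1,c_2)\in\mathbb R^2\setminus\{0\}$ with the following property. For any real $\mathsf a,\mathsf b,\Omega$ and all sufficiently small $\eta>0$, there is a two-gene network such that:
\begin{enumerate}
\item[(i)] $\theta_1=\theta_2=3/8+O(\eta^2)$, both $\varepsilon_i$ are of order $\eta^4$, and corresponding parameters of the two genes have ratio $1+O(\eta)$;
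\item[(ii)] the network has a locally exponentially stable equilibrium, which lies on a four-dimensional, exponentially attracting, locally invariant manifold;
\item[(iii)] this manifold has polar coordinates $(R_1,\varphi_1,R_2,\varphi_2)$ in which, with $\chi=\varphi_2-2\varphi_1+\pi/2$,
\begin{equation}\label{E:amp}
\frac{d}{d\varphi_1}\begin{bmatrix}\log R_1\\ \log R_2\\ \chi\end{bmatrix}
=\eta^2\begin{bmatrix}
-\gamma_1+\mathsf aR_2\cos\chi\\
-\gamma_2+\mathsf b(R_1^2/R_2)\cos\chi\\
\Omega+c_1R_1^2+c_2R_2^2-(2\mathsf aR_2+\mathsf bR_1^2/R_2)\sin\chi
\end{bmatrix}+O(\eta^3).
\end{equation}
On any fixed compact subset of $\{R_1,R_2>0\}$, for small $\eta$, the remainder is $O(\eta^3)$ in $C^1$ and $\dot\varphi_1>0$. \fin
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix Section \ref{P:NF}.

\subsection{Classification of composable controllers}

\begin{theorem}\label{T:class}\normalfont
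Let controller \eqref{E:ctrl} satisfy Assumptions \ref{A:int} and \ref{A:damp}.
\begin{enumerate}
\item[(a)] If it is single-state and $\phi(z)=\phi_0e^{bz}$, then it is composable.
\item[(b)] If $\phi$ is not of this form, then the controller is not composable, whatever its dimension. There are two-gene networks, with arbitrarily small $\varepsilon_i$ and with $\Theta$ arbitrarily close to $3/4$, that have both a locally exponentially stable equilibrium and an orbitally exponentially stable periodic solution with nonconstant output.
\end{enumerate}
In particular, a single-state controller is composable if and only if its actuator map is exponential. \fin
\end{theorem}

\begin{proof}
(a) An equilibrium exists. For $\delta_0=0$, apply Lemma \ref{L:D} with $\bar x=\theta$. For $\delta_0>0$, apply Brouwer's theorem to the bounded map with components $g(\alpha_i\sigma_i(z)/\delta)/(\varepsilon_i\delta_0)$. Denote equilibrium values by bars, and put $e=x-\bar x$ and $\zeta=b(z-\bar z)=\psi-\bar\psi$. In time units of $1/\delta$,
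\[
\dot\zeta=-f(e)-(\delta_0/\delta)\zeta,\qquad \dot e=\nabla D(\zeta)-e,
\]
where $f_i(e_i)=b\,[g(\bar p_i)-g(\bar p_i+\alpha_ie_i/\delta)]/(\delta\varepsilon_i)$ is strictly increasing and vanishes at zero. The function $V=D+\sum_i\int_0^{e_i}f_i$ is positive definite and proper, and
\[
\dot V=-e^\top f(e)-(\delta_0/\delta)\,\zeta^\top\nabla D\le0 .
\]
A solution with $\dot V\equiv0$ has $e\equiv0$, hence $\nabla D\equiv0$ and $\zeta\equiv0$. LaSalle's principle gives GAS.

(b) Let $\mathcal F$ be the vector multiplying $\eta^2$ in \eqref{E:amp}. We first give it a stable zero. Choose $j$ with $c_j\ne0$, and put $\varsigma=\operatorname{sign}c_j$ and $\chi=\varsigma\pi/4$. Given $R_1,R_2>0$, the three equations $\mathcal F=0$ determine $\mathsf a$, $\mathsf b$ and $\Omega$. The Jacobian at this zero, in the variables $(\log R_1,\log R_2,\chi)$, is
\[
\begin{bmatrix}
0&\gamma_1&-\varsigma\gamma_1\\
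2\gamma_2&-\gamma_2&-\varsigma\gamma_2\\
\varsigma E_1&\varsigma E_2&-2\gamma_1-\gamma_2
\end{bmatrix},\qquad
\begin{aligned}
E_1&=2\varsigma c_1R_1^2-2\gamma_2,\\
E_2&=2\varsigma c_2R_2^2-2\gamma_1+\gamma_2 .
\end{aligned}
\]
Its characteristic polynomial is $\Lambda^3+\pi_2\Lambda^2+\pi_1\Lambda+\pi_0$, where
\[
\pi_2=2(\gamma_1+\gamma_2),\qquad
\pi_1=\gamma_2^2+\gamma_1E_1+\gamma_2E_2,\qquad
\pi_0=2\gamma_1\gamma_2(E_1+E_2-2\gamma_1-\gamma_2).
\]
Let $R_j$ grow while the other radius equals $1$. Then $E_j\to+\infty$, and
\[
\pi_0=2\gamma_1\gamma_2E_j+O(1),\qquad \pi_2\pi_1-\pi_0=2\gamma_j^2E_j+O(1).
\]
By the Routh--Hurwitz criterion, the Jacobian is Hurwitz for large $R_j$. Fix such a value, and apply Lemma \ref{L:NF} with the corresponding $\mathsf a,\mathsf b,\Omega$.

Near this zero, the return map to the section $\varphi_1=0$ is $\mathrm{id}+2\pi\eta^2\mathcal F+O(\eta^3)$ in $C^1$. For small $\eta$, the implicit function theorem gives a fixed point. Its multipliers are $1+2\pi\eta^2\Lambda+o(\eta^2)$, with $\Lambda$ ranging over the eigenvalues of the Jacobian, so they lie inside the unit circle. The manifold is exponentially attracting, so the periodic solution is stable in the full network. Its output is not constant, since otherwise each $z_i$ would solve a scalar autonomous equation and could not oscillate.
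\end{proof}

\begin{remark}\normalfont
For $N=1$, the argument for (a) applies to every single-state controller whose set-point is reachable, because every increasing scalar function is the derivative of a convex function (compare \cite[Lemma 5.1]{Shoval}). The distinction between these controllers appears only in a network. The cycles in (b) are hyperbolic, so they persist on open sets of parameters. \fin
\end{remark}

\subsection{Exact NDD with autocatalytic feedback}

\begin{theorem}\label{T:auto}\normalfont
Consider \eqref{E:plant} and \eqref{E:auto} with $r=G(p)$, under Assumption \ref{A:G}. There is $c>0$ such that the perturbed and nominal networks have GAS equilibria with the same output, and hence $\mathcal E=0$, whenever
\[
\varepsilon_i\le c\ \text{ for all }i,\qquad \varepsilon_j\le c\,\varepsilon_i^2\ \text{ for all }j\prec i .
\]
If the references are constant, the conclusion holds for all gains with $\varepsilon_i\delta_m<r_i$. \fin
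\end{theorem}

\begin{proof}
Let $\bar p$ solve $\beta_i\bar p_i=G_i(\bar p)-\varepsilon_i\delta_m$, and put $\bar x_i=\delta\bar p_i/\alpha_i$. For small $c$, $\bar x$ is close to $\theta$, so Lemma \ref{L:D} applies with a uniform constant. For constant references, it applies because $0<\bar x_i\le\theta_i$. Put $e=x-\bar x$, $k_i=\alpha_i\beta_i/(\delta^2\varepsilon_i)$ and $K=\operatorname{diag}k$. In time units of $1/\delta$, either network reads
\[
\dot\zeta=u-Ke,\qquad \dot e=\nabla D-e,\qquad u_i=\frac{G_i(p)-G_i(\bar p)}{\delta\varepsilon_i}.
\]
Define $Q=e^\top Ke$, $V=D+Q/2$ and $U=D+\frac12\sum_i(\zeta_i-k_ie_i)^2/k_i$. Direct differentiation gives
\[
\dot V=-Q+u^\top\nabla D,\qquad
\dot U=-\zeta^\top\nabla D+u^\top(\nabla D+K^{-1}\zeta-e).
\]
For constant references, $u=0$ and $\dot U+\dot V\le-D-Q$, which proves GAS.

In general, $|u_i|\le Ck_i\sum_{j\prec i}|e_j|$. The conditions on the gains give $|u|\le\varrho\sqrt Q$ with $\varrho=C\sqrt c$. For small $c$, we have $\varrho\le1$ and $k_i\ge1$. Lemma \ref{L:D} then yields
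\begin{align*}
\dot U&\le-D+C\varrho\sqrt Q\,\big(\sqrt{D(1+D)}+\sqrt Q\,\big)\le-D+C\varrho\,\big(D+(1+V)Q\big),\\
(1+V)\dot V&\le-\tfrac12(1+V)Q+\tfrac12\varrho^2(1+V)|\nabla D|^2\le-\tfrac12(1+V)Q+\tfrac12\varrho^2(2D+NV),
\end{align*}
with constants independent of the gains. Thus, for small $c$, the derivative of the proper, positive definite function $U+V+V^2/2$ is at most $-V/2$.
\end{proof}

\section{Network disturbance decoupling with sRNA feedback}\label{S:srna}

By Example \ref{X:class} and Theorem \ref{T:class}, sRNA feedback is not composable for any $\nu$. The cycles constructed above shrink as the gain grows, so they do not rule out approximate decoupling. We now determine how accurate the decoupling can be.

Rescaling time and concentrations multiplies $\varepsilon_i,\lambda_i,r_i$ by fixed constants and leaves $\nu$ and the loads unchanged. In the arguments of this section we therefore take $\alpha_i=\beta_i=\kappa_i=\delta=1$. Then $p=x$, and $X_i=\varepsilon_i(m_i-s_i)$ satisfies
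\begin{equation}\label{E:X}
\nu\dot X_i=r_i-x_i-X_i,\qquad \dot x_i=\sigma_i-x_i .
\end{equation}

\subsection{An upper bound up to capacity}

\begin{theorem}\label{T:upper}\normalfont
Consider \eqref{E:plant} and \eqref{E:srna} with $r=G(p)$, under Assumption \ref{A:G}. Put $\bar\varepsilon=\max_i\varepsilon_i+\max_{j\prec i}\varepsilon_j/\varepsilon_i$, where the second term is zero for a single layer. There is a constant $C$, independent of the gains and of $\nu$, such that every nonnegative solution of the perturbed or nominal network satisfies
\[
\limsup_{t\to\infty}|p(t)-p^*|\le C(\bar\varepsilon+\nu).
\]
In particular, $\mathcal E\le2C(\bar\varepsilon+\nu)$. \fin
\end{theorem}

\begin{proof}
Let $\bar r$ bound all $G_i$. Forward solutions are bounded, so it suffices to estimate solutions in their limit sets. These are bounded on all of $\mathbb R$, and satisfy $0\le x_i\le1$, $|\dot x_i|\le1$ and $m_i\le\bar r/\varepsilon_i$.

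Let $I$ be the union of the first $k$ layers. Suppose that $|r_i(t)-\theta_i|\le e$ for all $i\in I$ and all $t$. By \eqref{E:X}, $X_i(t)=\int_0^\infty \exp(-u)\,(r_i-x_i)(t-\nu u)\,du$, so
\begin{equation}\label{E:filter}
|X_i-(\theta_i-x_i)|\le e+\nu,\qquad i\in I .
\end{equation}

We first bound each output from above. Put $M_i=4\bar r/(\lambda_i\theta_i)$, and suppose that $x_i(t)\ge\theta_i+e+2\nu+M_i\varepsilon_i$. By \eqref{E:filter} and $|\dot x_i|\le1$, we have $X_i\le-M_i\varepsilon_i$, and hence $s_i\ge M_i$, throughout $[t-\nu,t]$. The mRNA equation gives
\[
\sigma_i(t)\le m_i(t)\le\frac{\bar r}{\lambda_iM_i}+\frac{\bar r}{\varepsilon_i}\exp\Big(-\frac{\lambda_iM_i}{\varepsilon_i}\Big)\le\frac{\theta_i}2 .
\]
Thus $\dot x_i\le-\theta_i/2$ whenever $x_i$ is at or above this threshold. A solution that is ever there is unbounded backward in time. Therefore
\begin{equation}\label{E:up}
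x_i\le\theta_i+e+2\nu+M_i\varepsilon_i .
\end{equation}

Next we bound the total $y=\sum_{i\in I}x_i$ from below. Put $W=1+\sum_{j\notin I}\bar r/\varepsilon_j$, and fix $M$ with $M/(1+M)>\Theta$. Suppose that
$y\le\sum_{i\in I}(\theta_i-e-\nu-MW\varepsilon_i)$.
By \eqref{E:filter}, some $i\in I$ has $m_i\ge MW$. Then $\sum_{i\in I}\sigma_i\ge M/(1+M)$, and $\dot y\ge M/(1+M)-\Theta>0$. Backward boundedness again excludes this. Since $W\varepsilon_i\le C\bar\varepsilon$ for $i\in I$, the resulting lower bound on $y$ and \eqref{E:up} give
\[
|x_i-\theta_i|\le C(e+\nu+\bar\varepsilon),\qquad i\in I .
\]
For $k=1$ we can take $e=0$. The Lipschitz property of $G$ supplies $e\le C(\nu+\bar\varepsilon)$ at each later layer, and induction completes the proof. For the nominal network, apply the lower bound to each gene separately, with $W=1$.
\end{proof}

\subsection{A lower bound that gain cannot remove}

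Consider identical genes with $r_i=\theta$, $\lambda_i=\lambda$ and $\varepsilon_i=\varepsilon$. For a free scale parameter $c\in(0,1]$, put
\[
h=\frac{c\nu}{1+\nu},\qquad \omega=\frac{\nu}{(1+\nu)^2},\qquad J=\frac{\omega c^2}{\varepsilon},\qquad t=h\tau,\qquad m_i-s_i=JY_i .
\]
With primes denoting $d/d\tau$, equation \eqref{E:X} becomes
\begin{equation}\label{E:Y}
Y_i''+cY_i'+\omega c^2Y_i=\theta-\sigma_i,\qquad x_i=\theta-hY_i'-\omega c^2Y_i .
\end{equation}
We say that gene $i$ is \emph{on} if $Y_i>0$ and \emph{off} if $Y_i<0$. As $J\to\infty$, the genes that are on divide all ribosomes in proportion to $Y_i$. For $c=0$, a gene that is never on together with another is then a frictionless oscillator.

Suppose that one gene switches off, with speed $|Y'|=v$, a short time $o$ after another switches on with speed $\tilde v$. To leading order, the mean share of the outgoing gene during the overlap is
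\begin{equation}\label{E:f}
f=\int_0^1\frac{v(1-u)}{v(1-u)+\tilde vu}\,du .
\end{equation}
The overlap lowers the speed of the outgoing gene by $(1-f)o$ and raises that of the incoming gene by $fo$. Integration gives the ratio of gain to loss:
\[
\frac f{1-f}=\mathcal R\Big(\log\frac v{\tilde v}\Big),\qquad \mathcal R(u)=\frac{e^u-1-u}{e^{-u}-1+u},\qquad \mathcal R(0)=1 .
\]

\begin{lemma}\label{L:R}\normalfont
For all $a,b>0$, $\mathcal R(-a)\,\mathcal R(-b)\,\mathcal R(a+b)>1$. \fin
\end{lemma}

Consequently, three genes that hand the ribosomes to one another in a cycle can all gain speed. The next lemma balances this gain against the friction in \eqref{E:Y}. The one after it shows that an isolated gene has no comparable oscillation.

\begin{lemma}\label{L:orbit}\normalfont
Let $n\ge2$ be an integer and $\theta_0=1/(n^2+3n+1)$. There is $\eta_0>0$ with the following property. For $N=3$, $\theta\in(\theta_0-\eta_0,\theta_0)$ and $\lambda,\bar\nu>0$, there is $C$ such that the perturbed network has a periodic solution with $\max_t|x_3(t)-\theta|\ge\nu/C$ whenever $\nu\le\bar\nu$ and $\varepsilon\le\nu/C$. \fin
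\end{lemma}

\begin{lemma}\label{L:nom}\normalfont
Fix $\theta\in(0,1)$ and $\lambda,\bar\nu>0$. For an isolated gene, $\limsup_t|x(t)-\theta|/\nu\to0$ as $\varepsilon/\nu\to0$, uniformly over initial states and over $\nu\le\bar\nu$. \fin
\end{lemma}
\noindent These three lemmas are proved in Appendix Sections \ref{P:R}--\ref{P:nom}.

\begin{theorem}\label{T:floor}\normalfont
Let $\theta_0$ and $\eta_0$ be as in Lemma \ref{L:orbit}. Consider three identical genes \eqref{E:plant}, \eqref{E:srna} with constant references and common load $\theta\in(\theta_0-\eta_0,\theta_0)$. For every $\bar\nu>0$, there is $C>0$ such that
\[
\nu/C\le\mathcal E\le C\nu\qquad\text{whenever } 0<\nu\le\bar\nu\text{ and }0<\varepsilon\le\nu/C .
\]
In particular, $\liminf_{\varepsilon\to0}\mathcal E>0$ for every fixed $\nu>0$. \fin
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{T:upper}. For the lower bound, start both networks on the periodic solution of Lemma \ref{L:orbit}, and let $C_0$ be the constant of that lemma. The perturbed output $x_3$ is at distance at least $\nu/C_0$ from $\theta$ once in each period. By Lemma \ref{L:nom}, the nominal output is eventually within $\nu/(2C_0)$ of $\theta$ if $\varepsilon/\nu$ is small enough. Hence $\mathcal E\ge\nu/(2C_0)$.
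\end{proof}

\begin{remark}\normalfont
The total load is below $3/(n^2+3n+1)$, so it can be arbitrarily small. Like the definition of NDD, Theorem \ref{T:floor} concerns the worst initial state. We do not claim that its periodic solution is attracting. \fin
\end{remark}

\section{Motivating example revisited}\label{S:rev}

\subsection{Admissible references}

In terms of loads, Proposition 1 of \cite{QDV} requires
\begin{equation}\label{E:old}
\sum_{j\ne i}\frac{\theta_j}{1-\theta_j}<1\quad\text{for all }i,
\end{equation}
and its proof chooses $\nu$ after the gains. Theorem \ref{T:upper} requires only $\Theta<1$, and lets $\bar\varepsilon$ and $\nu$ decrease independently. For example, the loads $(0.6,0.1)$ violate \eqref{E:old} but are covered by Theorems \ref{T:auto} and \ref{T:upper}. By Section \ref{S:ex}, no controller can raise the threshold on $\Theta$.

\subsection{Example: Two nearly identical genes}

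The networks of Theorem \ref{T:class}(b) have loads close to $3/8$, so they satisfy \eqref{E:old}. Hence, for every RNA lifetime, some sRNA-regulated pair that satisfies \eqref{E:old} has a stable oscillation, although it has no prescribed interactions. The same holds for ideal antithetic controllers. Removing the leak does not remove the oscillation.

\subsection{Example: Three identical genes}

The three-gene network of \cite[Fig.~2]{QDV} has $\alpha_i=100$ nM/hr, $\beta_i=\delta=1$ hr$^{-1}$ and a common reference $r_0$, in nM/hr. Its load is $\theta=r_0/100$, and its admissible range is $0<r_0<100/3$. Section VI-C of \cite{QDV} states, on the basis of local stability, that NDD in this network is independent of $\nu$.

Theorem \ref{T:floor} with $n=2$ shows that this fails on an interval of references just below $100/11$. For each fixed $\nu$, there is then a $\mu>0$ such that $\mu$-NDD fails at all sufficiently high gains. This is consistent with Proposition 1 of \cite{QDV}, which assumes timescale separation, and shows that such an assumption is needed. With controller \eqref{E:auto}, the same network has $\mathcal E=0$ for every admissible $r_0$ and all gains with $\varepsilon_i\delta_m<r_0$.

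\section{Discussion and future work}

We have shown that, under competition for ribosomes, it matters how a controller converts its integral into an mRNA level. The ribosome shares are the gradient of a convex function of the logarithms of the demands, and a single-state controller that integrates in these coordinates inherits a Lyapunov function for every feasible network. Within the class studied here, every other actuator map allows two genes to sustain a stable oscillation. sRNA feedback still achieves approximate decoupling up to capacity, but its worst-case accuracy can be limited by RNA lifetime regardless of gain.

Several questions remain. We proved sufficiency of the exponential map only for single-state controllers, so the effect of additional reaction stages in an implementation needs separate analysis. Our models are deterministic, and an autocatalytic species can go extinct at low copy number \cite{Briat2019}. The oscillations were constructed by perturbation, and we have not estimated their size at experimental parameter values. Finally, Theorems \ref{T:auto} and \ref{T:upper} do not cover prescribed interactions with feedback loops.

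\section{Appendix}

\subsection{Proof of Lemma \ref{L:NF}}\label{P:NF}

We use two standard results. The first is Fenichel's theorem \cite{Fenichel}. In a smooth slow--fast system, a compact piece of the critical manifold on which the fast Jacobian is Hurwitz persists as an exponentially attracting, locally invariant graph. For any finite $k$, this graph is $C^k$ in the slow variables and all parameters, including the small parameter down to zero. The second is the normal form theorem \cite[Ch.~3]{GH}. Near an equilibrium with simple eigenvalues, monomials of degrees two and three that are nonresonant at a parameter value can be removed, for all nearby values, by a near-identity polynomial change of variables that depends smoothly on the parameters.

\emph{Step 1: The family of networks.} Put $q=\phi\phi''/\phi'^2$, so that $(\phi/\phi')'=1-q$. If $q$ were constant, $\phi/\phi'$ would be affine and positive on $\mathbb R$, hence constant, and $\phi$ would be exponential. We can therefore choose $z^*$ with
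\[
q'(z^*)\ne0,\qquad q_0:=q(z^*)\notin\{-3/4,\,-9/8\}.
\]
For small parameters $(h,u,v,\vartheta)$, define $z_1^*,z_2^*$ near $z^*$ by $q(z^*_{1,2})=q_0\pm v$. Put $k_{1,2}=4(1\pm u)$, $\Theta=3/4+\vartheta$ and $\Gamma_i=\Gamma(z_i^*)$, and set
\[
\alpha_i=\frac{2\delta p^*}{\Theta},\qquad
\kappa_i=\frac{2(1-\Theta)}{\Theta}\,\phi(z_i^*),\qquad
\varepsilon_i=\frac{h^2\Gamma_i}{k_i}.
\]
We will take $h=\eta^2$, $(u,v)=\eta(u_0,v_0)$ and $\vartheta=\eta^2\vartheta_0$, which gives (i). With $t=h\tau$ and $p_i=p^*+h\tilde p_i$, the network is
\begin{gather*}
z_i'=\frac{k_i}{\Gamma_i}\,\frac{g(p^*+h\tilde p_i)}{h}-h\delta_0z_i,\qquad
\tilde p_i'=\delta p^*\Big(\frac{2\sigma_i}\Theta-1\Big)-h\delta\tilde p_i,\\
h\,\xi_i'=\frac{k_i}{\Gamma_i}F(\xi_i,z_i,p^*+h\tilde p_i)-h^2\delta_0\xi_i .
\end{gather*}
The right sides are smooth at $h=0$. Fenichel's theorem reduces the network to a four-dimensional system in $(z,\tilde p)$. Put $\zeta_i=(\phi'/\phi)(z_i^*)\,(z_i-z_i^*)$. At $h=0$, the reduced system is
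\begin{equation}\label{E:red}
\zeta_i''=-k_i\Big(\frac{\Phi_i}{1+\Theta P}-1\Big),\qquad
P=\frac{\Phi_1+\Phi_2}2-1,\qquad
\Phi_i=\frac{\phi(z_i)}{\phi(z_i^*)} .
\end{equation}
Here $\Phi_i=1+\zeta_i+\frac12(q_0\pm v)\zeta_i^2+\frac16(q_1+O(v))\zeta_i^3+\cdots$, for a constant $q_1$.

\emph{Step 2: Linear terms.} The linearization of \eqref{E:red} is $\zeta''=-\operatorname{diag}(k)(I-\frac\Theta2\mathbf 1\mathbf 1^\top)\zeta$. Its eigenvalues are imaginary, independent of $v$ and even in $u$. At $u=0$, those in the upper half-plane are $\Lambda_1=2\ii\sqrt{1-\Theta}$ and $\Lambda_2=2\ii$. They are simple and nonzero, so the equilibrium and its eigenvalues continue smoothly to $h>0$.

When $u=v=\vartheta=0$, the two genes are identical. The linearization splits into sum and difference modes, which satisfy \eqref{E:roots} with $\varkappa=1/4$ and $\varkappa=1$. In the time $\tau$, this gives $\operatorname{Re}\Lambda_j=-h\gamma_j+O(h^2)$, where
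\[
\gamma_j=\tfrac12\big(\delta+\delta_0-j^2\ell(z^*)/4\big)>0,\qquad j=1,2,
\]
by Assumption \ref{A:damp}. Since $\operatorname{Re}\Lambda_j$ vanishes whenever $h=0$, along our family we have
\begin{equation}\label{E:lin}
\operatorname{Re}\Lambda_j=-\eta^2\gamma_j+O(\eta^3),\quad
\operatorname{Im}\Lambda_1=1+O(\eta^2),\quad
\operatorname{Im}(\Lambda_2-2\Lambda_1)=\eta^2(4\vartheta_0+\Omega_0)+O(\eta^3),
\end{equation}
where $\Omega_0$ does not depend on $\vartheta_0$. This proves (ii). Once $(u_0,v_0)$ has been fixed, we choose $\vartheta_0$ so that $4\vartheta_0+\Omega_0=\Omega$.

\emph{Step 3: Quadratic terms.} Set $h=\vartheta=0$ and $y_{1,2}=(\zeta_1\pm\zeta_2)/2$. Then \eqref{E:red} becomes $y_1''=-N_1-uN_2$ and $y_2''=-N_2-uN_1$, with
\begin{align*}
N_1&=\frac{P}{1+\Theta P}=y_1+a_1y_1^2+a_2y_2^2+vy_1y_2+a_3y_1^3+a_4y_1y_2^2+\cdots,\\
N_2&=\frac{2(\Phi_1-\Phi_2)}{1+\Theta P}=4\big[y_2+b_1y_1y_2+\tfrac v2(y_1^2+y_2^2)+b_2y_1^2y_2+b_3y_2^3\big]+\cdots .
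\end{align*}
The dots stand for terms of degree at least four and cubic terms that vanish at $v=0$. The coefficients, with $\Theta=3/4$, are
\begin{gather*}
a_1=\tfrac{q_0}2-\Theta,\qquad a_2=\tfrac{q_0}2,\qquad a_3=\tfrac{q_1}6-\Theta q_0+\Theta^2,\qquad a_4=\tfrac{q_1}2-\Theta q_0,\\
b_1=q_0-\Theta,\qquad b_2=\tfrac{q_1}2-\tfrac32\Theta q_0+\Theta^2,\qquad b_3=\tfrac{q_1}6-\tfrac12\Theta q_0 .
\end{gather*}
To first order in $u$, the substitution $y_1=S+\frac43uW$, $y_2=W-\frac13uS$ diagonalizes the linear part. It gives $S''=-(N_1-\frac13uN_2)$ and $W''=-(N_2+\frac43uN_1)$. To first order in $(u,v)$, the coefficient of $SW$ in the first bracket and that of $S^2$ in the second are
\[
v+u\big(\tfrac83a_1-\tfrac23a_2-\tfrac43b_1\big)=v-\tfrac13u(q_0+3),\qquad
2v+\tfrac43u(a_1-b_1)=2\big(v-\tfrac13uq_0\big).
\]
Use complex eigen-coordinates $(A,B)$, centered at the equilibrium and smooth in the parameters, that equal $(S-\ii S')/2$ and $(W-\ii W'/2)/2$ when all parameters vanish. The only resonant quadratic monomials are $\bar AB$ in $A'$ and $A^2$ in $B'$. Along our family, their coefficients are
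\[
\tfrac{\ii\eta}2\big[v_0-\tfrac13u_0(q_0+3)\big]+O(\eta^2),\qquad
\tfrac{\ii\eta}2\big[v_0-\tfrac13u_0q_0\big]+O(\eta^2).
\]
The two linear forms in $(u_0,v_0)$ are independent. We choose $(u_0,v_0)$ so that the coefficients are $\ii\eta\mathsf a+O(\eta^2)$ and $-\ii\eta\mathsf b+O(\eta^2)$.

\emph{Step 4: Cubic terms.} These are needed only when all four parameters vanish. There are then no resonant quadratic terms. The second-order corrections to $y_1=A+\bar A$ and $y_2=B+\bar B$ are
\[
y_1^{(2)}=-2a_1|A|^2-2a_2|B|^2+2\operatorname{Re}\big(\tfrac13a_1A^2+\tfrac1{15}a_2B^2\big),\qquad
y_2^{(2)}=2b_1\operatorname{Re}\big(\tfrac45AB-\tfrac43\bar AB\big).
\]
Substituting them and collecting the resonant cubic terms gives $A'=\ii(1+\Omega_1)A$ and $B'=\ii(2+\Omega_2)B$ through degree three, where
\begin{align*}
2\Omega_1&=\big(3a_3-\tfrac{10}3a_1^2\big)|A|^2+\big(2a_4-4a_1a_2-\tfrac{16}{15}a_2b_1\big)|B|^2,\\
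\Omega_2&=\big(2b_2-2a_1b_1-\tfrac8{15}b_1^2\big)|A|^2+\big(3b_3-\tfrac{29}{15}a_2b_1\big)|B|^2 .
\end{align*}
Define $c_1,c_2$ by $\Omega_2-2\Omega_1=c_1|A|^2+c_2|B|^2$. The terms in $q_1$ cancel in their sum, leaving
\[
c_1+c_2=-\tfrac1{15}(2q_0+3\Theta)(q_0+\Theta).
\]
This is nonzero by the choice of $z^*$.

\emph{Step 5: Rescaling.} Put the reduced system in normal form through degree three, and replace $(A,B)$ by $\eta(A,B)$. On bounded sets, with remainders estimated in $C^1$,
\[
A'=\Lambda_1A+\ii\eta^2(\mathsf a\bar AB+\Omega_1A)+O(\eta^3),\qquad
B'=\Lambda_2B+\ii\eta^2(-\mathsf bA^2+\Omega_2B)+O(\eta^3).
\]
Write $A=R_1e^{\ii\varphi_1}$ and $B=R_2e^{\ii\varphi_2}$, and use \eqref{E:lin}. Dividing by $\varphi_1'=1+O(\eta^2)$ gives \eqref{E:amp}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L:R}}\label{P:R}

The function $\log\mathcal R$ is smooth and odd, so it suffices to show that it is strictly convex on $(0,\infty)$. Put $A=e^u-1-u$ and $B=e^{-u}-1+u$. Then $(\log A)''=-e^uB/A^2$ and $(\log B)''=-e^{-u}A/B^2$, so
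\[
(\log\mathcal R)''=\frac{e^{-u}A^3-e^uB^3}{A^2B^2}.
\]
With $u=3y$, the numerator has the sign of
\[
e^{-y}A-e^{y}B=2(\sinh2y+\sinh y-3y\cosh y)=2\sum_{k\ge2}\frac{2^{2k+1}-6k-2}{(2k+1)!}\,y^{2k+1}.
\]
Every coefficient in the last sum is positive. \hfill$\blacksquare$

\subsection{The high-gain limit}

Put $b_i=\min(m_i,s_i)$. Then $m_i=JY_i^++b_i$ and $s_i=J(-Y_i)^++b_i$. By \eqref{E:Y}, $(Y,Y',b)$ is a continuous system of coordinates for the network. The region $0\le x_i\le1$, $0\le b_i\le\lambda^{-1/2}$ is forward invariant, since $m_i$ and $s_i$ both decrease at a rate bounded away from zero when $b_i\ge\lambda^{-1/2}$. For the same reason, it contains all nonnegative solutions that are bounded on $\mathbb R$.

\begin{claim}\label{C:lim}\normalfont
Consider a sequence of solutions in this region, on a fixed $\tau$-interval, with $J\to\infty$, $(c,\omega)$ convergent, and $(Y,Y')$ uniformly bounded. Along a subsequence, $Y$ converges locally in $C^1$. The limit has a Lipschitz derivative, and satisfies the differential equation in \eqref{E:Y} with $0\le\sigma_i\le1$ and
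\begin{equation}\label{E:lim}
\sigma_i=\frac{Y_i^+}{\sum_jY_j^+}\ \text{ where }\max_jY_j>0,\qquad
\sigma_i=0\ \text{ where }\max_jY_j<0 .
\end{equation}
\end{claim}

\begin{proof}
By \eqref{E:Y}, $Y''$ is uniformly bounded. We apply the Arzel\`a--Ascoli theorem to $(Y,Y')$ and take a weak-$*$ limit of $\sigma$. Where some limiting $Y_j$ is positive, \eqref{E:lim} follows from $m_i=JY_i^++O(1)$. On an interval where $Y_i\le-a<0$, we have $m_i\le\lambda^{-1/2}$ and $m_i'\le(J/h)(\theta-\lambda Ja\,m_i)$. Since $h\le1$, it follows that $\sigma_i\le m_i\to0$ in the interior of that interval.
\end{proof}

We call a solution of \eqref{E:Y} with $0\le\sigma_i\le1$ and \eqref{E:lim} a \emph{limit solution}.

\subsection{Proof of Lemma \ref{L:orbit}}

Gene indices are taken modulo $3$. All estimates are uniform in $\omega\in[0,1/4]$.

\emph{Step 1: A solution without overlaps.} Put $T_1=n$, $T_2=n+1$ and $T_3=T=n(n+1)$, so that $\sum_iT_i=1/\theta_0$. The equation $Y''=\theta_0-\mathbf 1_{Y>0}$ has a solution $\bar Y_i$ of period $T_i$. It is on for a time $l_i=\theta_0T_i$ in each period, and crosses zero with speed $v_i=\theta_0(1-\theta_0)T_i/2$. Choose the phases so that genes $1$, $2$ and $3$ are on during
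\[
(0,l_1)+T_1\mathbb Z,\qquad (l_1-1,-l_3)+T_2\mathbb Z,\qquad (-l_3,0)+T_3\mathbb Z .
\]
These sets are disjoint, even modulo $1$, because $l_1+l_2+l_3=1$. Thus $\bar Y$ is a $T$-periodic limit solution for $\theta=\theta_0$ and $c=0$.

Their closures meet exactly three times in each period $T$. Gene $3$ hands over to gene $1$ at time $0$, gene $1$ to gene $2$ at $n+l_1$, and gene $2$ to gene $3$ at $T-l_3$. The times from the incoming to the outgoing handover of each gene are
\[
L_1=(1+\theta_0)T_1,\qquad L_2=(n-1+\theta_0)T_2,\qquad L_3=\theta_0T_3 .
\]
Fix a time $\tau_0$ at which all three genes are off and $\bar Y_3'\ne0$.

\emph{Step 2: First-order dynamics.} Let $\theta=\theta_0-\eta$ and $c=O(\eta)$. Consider a limit solution whose data $(Y,Y')$ at $\tau_0$ are within $O(\eta)$ of those of $\bar Y$. Its acceleration differs from that of $\bar Y$ by $O(\eta)$, except on intervals of length $O(\eta)$ around the zeros of $\bar Y$, where it is bounded. These zeros are transversal. Induction over them shows that the solution stays $O(\eta)$-close to $\bar Y$ in $C^1$ on any fixed bounded interval, and that each zero moves by $O(\eta)$.

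Let $o_i=O(\eta)$ be the overlap at the handover from $i$ to $i+1$, and suppose that it is positive. During the overlap, the two speeds are $v_i+O(\eta)$ and $v_{i+1}+O(\eta)$. Let $f_i$ be \eqref{E:f} with $(v,\tilde v)=(v_i,v_{i+1})$. Up to $O(\eta^2)$, the integrals of $1-\sigma_i$ and $1-\sigma_{i+1}$ over the overlap are
\[
j_i^{\rm out}=(1-f_i)\,o_i,\qquad j_{i+1}^{\rm in}=f_i\,o_i .
\]

Call the interval between consecutive zeros of $Y_i$ a half-cycle. Let $l$ be its length, and put $a=1-\theta$ if the gene is on and $a=\theta$ if it is off. Let $V^-$ be the initial speed, increased by $j_i^{\rm in}$ if the half-cycle begins with the incoming handover. Let $V^+$ be the final speed, increased by $j_i^{\rm out}$ if it ends with the outgoing handover. Integrate \eqref{E:Y} over the half-cycle, first directly and then after multiplication by $Y_i'$. Since $\int Y_i'^2=v_i^2l/3+O(\eta)$, this gives
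\begin{equation}\label{E:half}
a\,l=V^-+V^++O(\eta^2),\qquad V^--V^+=cv_il/3+O(\eta^2).
\end{equation}
These relations determine all crossing times and speeds successively. Up to $O(\eta^2)$, their deviations are linear in $\eta$, $c$ and the initial deviations. The same therefore holds for the defect $(Y,Y')(\tau_0+T)-(Y,Y')(\tau_0)$.

\emph{Step 3: The linearized periodicity problem.} We impose $Y_3(\tau_0)=\bar Y_3(\tau_0)$ to remove time translation. For given $\eta$, setting the linear part of the defect to zero gives six equations in six unknowns: $c$ and five initial deviations. We show that they have exactly one solution. In this step we drop all $O(\eta^2)$ terms, and use the linear formulas for either sign of $o_i$.

The state of a gene at $\tau_0$ corresponds smoothly and invertibly to the time and speed of its next crossing. We can thus express periodicity in terms of crossings. Let $V_i(\tau)$ interpolate linearly from $V^-$ to $V^+$ on each half-cycle of $\bar Y_i$, and put
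\[
\rho_i=\frac{2V_i}{\theta(1-\theta)T_i}-1 .
\]
By \eqref{E:half}, $\rho_i$ has slope $-c/3$. It jumps by $j_i^{\rm in}/v_i$ at the incoming handover and by $-j_i^{\rm out}/v_i$ at the outgoing handover, and is continuous elsewhere. An on half-cycle is lengthened by $\int\rho_i-\eta T_i$, and an off half-cycle by $\int\rho_i+\eta T_i$. Hence gene $i$ is $T$-periodic exactly when
\begin{equation}\label{E:bal}
j_i^{\rm in}-j_i^{\rm out}=cv_iT/3,\qquad \int_0^T\rho_i=0 .
\end{equation}

We have $j^{\rm in}_{i+1}=\mathcal R_i\,j_i^{\rm out}$, where $\mathcal R_i=\mathcal R(\log(T_i/T_{i+1}))$. Since $T_1<T_2<T_3$, Lemma \ref{L:R} gives $\mathcal R_1\mathcal R_2\mathcal R_3>1$. The first equations in \eqref{E:bal} therefore have the unique solution
\begin{equation}\label{E:out}
j_i^{\rm out}=\frac{cT}3\cdot\frac{v_i+\mathcal R_{i-1}v_{i-1}+\mathcal R_{i-1}\mathcal R_{i-2}v_{i-2}}{\mathcal R_1\mathcal R_2\mathcal R_3-1}.
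\end{equation}
Each $o_i$ is thus a positive multiple of $c$. The second equations in \eqref{E:bal} then determine the functions $\rho_i$, and hence all crossing speeds.

It remains to choose the phases so that the overlaps take these values. Two overlaps determine the two relative phases. The third is correct exactly when $\sum_io_i$ equals the total change in $L_1+L_2+L_3$. The mean of $\rho_i$ from its incoming to its outgoing handover exceeds its mean over the rest of the period by $(j_i^{\rm in}+j_i^{\rm out})/(2v_i)$. Its overall mean is zero, so the change in $L_i$ is
\[
-\eta T_i+K_i\,(j_i^{\rm in}+j_i^{\rm out}),\qquad K_i=\frac{L_i(T-L_i)}{2Tv_i}.
\]
Since $\sum_io_i=\sum_i(j_i^{\rm in}+j_i^{\rm out})$, the remaining equation is
\begin{equation}\label{E:close}
\frac\eta{\theta_0}=\sum_i(K_i-1)(j_i^{\rm in}+j_i^{\rm out}).
\end{equation}
For $n\ge2$ we have $\theta_0\le1/11$, and
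\[
K_1=\frac{(1+\theta_0)(n-\theta_0)}{(n+1)\theta_0(1-\theta_0)}>1,\qquad
K_2=\frac{n-1+\theta_0}{n\theta_0}>1,\qquad K_3=1 .
\]
By \eqref{E:out}, equation \eqref{E:close} determines $c$ as a positive multiple of $\eta$. The normalization of $Y_3(\tau_0)$ fixes the common phase. The linear problem therefore has a unique solution, and for $\eta>0$ this solution has $c>0$ and all $o_i>0$.

\emph{Step 4: Passage to the network.} Let $\mathsf w\in\mathbb R^6$ collect the six unknowns divided by $\eta$, and let $\mathsf w^*$ be the solution from Step 3. Take a small closed ball $\mathcal B$ around $\mathsf w^*$ on which $c/\eta$ and the first-order values of $o_i/\eta$ are positive. By Steps 2 and 3, every limit solution with data in $\mathcal B$ has defect
\begin{equation}\label{E:defect}
\eta\,[\mathsf M(\mathsf w-\mathsf w^*)+\mathsf e],\qquad |\mathsf e|\le C\eta,
\end{equation}
where $\mathsf M$ is a fixed invertible matrix.

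Fix a small $\eta>0$. Start the actual network with data $\mathsf w\in\mathcal B$ and $b\in[0,\lambda^{-1/2}]^3$. By \eqref{E:Y}, initially $x_i=\theta+O(\eta)\in(0,1)$, so the solution stays in the region of Claim \ref{C:lim}. There is $J_0$ such that, for $J\ge J_0$, it satisfies \eqref{E:defect} and the $O(\eta)$ estimate of Step 2, with the constants increased by one. Otherwise, Claim \ref{C:lim} would produce a limit solution violating one of these estimates. This argument makes $J_0$ independent of $\mathsf w$, $b$ and $\nu$. Since $c$ is bounded below on $\mathcal B$, we have $J\ge J_0$ whenever $\nu\le\bar\nu$ and $\varepsilon/\nu$ is small enough.

For such $\varepsilon$ and $\nu$, the map
\[
(\mathsf w,b)\mapsto\big(\mathsf w^*-\mathsf M^{-1}\mathsf e(\mathsf w,b),\ b(\tau_0+T)\big)
\]
is continuous. If $\eta$ is below a threshold $\eta_0$ that depends only on $n$, it sends $\mathcal B\times[0,\lambda^{-1/2}]^3$ into itself. Brouwer's theorem gives a fixed point, which is a periodic solution of the network. At a zero of $Y_3$, equation \eqref{E:Y} gives
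$|x_3-\theta|=h|Y_3'|\ge c\nu v_3/(2+2\bar\nu)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L:nom}}\label{P:nom}

Take $c=1$ in \eqref{E:Y}. As in Theorem \ref{T:upper}, it suffices to consider solutions that are bounded on $\mathbb R$. For $\varepsilon\le\nu$, the proof of that theorem gives $|x-\theta|\le C\nu$ and $|X|\le C\nu$ along them. Thus $Y$ and $Y'$ are uniformly bounded. Since $|x-\theta|\le\nu(|Y|+|Y'|)$, we must show that $\sup(|Y|+|Y'|)\to0$ as $\varepsilon/\nu\to0$.

If this fails, time shifts and Claim \ref{C:lim} give a nonzero limit solution with $N=1$, with $(Y,Y')$ bounded on $\mathbb R$. Put
\[
E=\tfrac12Y'^2+Y^+-\theta Y+\tfrac12\omega Y^2\ge0 .
\]
Since $Y'=0$ almost everywhere on $\{Y=0\}$, we have $E'=-Y'^2$ almost everywhere. Hence $Y'$ is square integrable. It is also Lipschitz, so $Y'\to0$ as $\tau\to-\infty$.

It follows that $Y\to0$ as well. Otherwise, there would be unit intervals tending to $-\infty$ on which $Y$ keeps one sign, and on which $Y''$ has the opposite sign and magnitude at least $\min(\theta,1-\theta)/2$. This contradicts $Y'\to0$. Thus $E\to0$ as $\tau\to-\infty$. Because $E$ is nonnegative and nonincreasing, it vanishes identically, and so does $Y$. This is a contradiction. \hfill$\blacksquare$

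\end{document}
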